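# Sampling Bounds for Fourier Compressible Functions

Claude

*Autonomous unpublished manuscript*

### Lower Bounds for Adaptive Methods and an Adaptive Gain at Random Frequencies

**Abstract** We ask how many evaluations are needed to approximate, to accuracy $k^{1/2-\rho}$, a function of bandwidth $N$ whose $l$-th largest Fourier coefficient is at most $l^{-\rho}$, for a fixed $\rho>1$. Segal and Iwen showed that $O(k\log^4N)$ nonadaptive evaluations suffice with no probability of failure. We prove that, for $k$ between a constant and $N^{1/2-\gamma}$, every algorithm with failure probability $\lambda\le1/3$ needs
$$\Omega\Big(k\Big(\frac{\log N}{\log\log N}+\min\{\log(1/\lambda),\log N\}\Big)\Big)$$
evaluations. The evaluations may be exact, adaptive, and located anywhere on the circle. When $\lambda$ is inverse polynomial in $N$, the sampling complexity is therefore $\Theta(k\log N)$.

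We then show that adaptivity does save a factor of $\log\log N$ when the frequencies are placed at random, the failure probability is $1/3$, $N$ is a power of two, and $k$ lies between a constant and $(\log N)^{1-\gamma}$. In this setting the optimal number of grid samples is $\Theta(k\log N/\log\log N)$ with adaptivity and $\Theta(k\log N)$ without it. For geometrically decaying coefficients at random frequencies, and a fixed accuracy, the gap is polynomial: $O(\log^{4/5}N)$ against $\Omega(\log N)$.

**Keywords** Fourier Analysis · Sparse Approximation · Adaptive Sampling · Lower Bounds

## 1 Introduction

Sparse Fourier methods approximate a periodic function of large bandwidth $N$ from a small number of its values. Segal and Iwen [17] studied such methods for Fourier $(b,\rho)$-compressible functions, whose $l$-th largest coefficient has magnitude at most $b\,l^{-\rho}$. Given a Fourier matrix with the Restricted Isometry Property (RIP), their Las Vegas algorithm always attains error $O(b\,k^{1/2-\rho})$ from $O(k\log^4N)$ nonadaptive samples.

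The Monte Carlo methods which they evaluate have more freedom. They may fail with probability $1/N^{O(1)}$, and one of them chooses its sample points adaptively. Furthermore, the trial signals in [17] have uniformly random frequencies. This paper examines how many samples these freedoms can save.

For algorithms which never fail, the Gelfand widths computed in [7] give a lower bound of order $k\log(N/k)$. The same order is necessary for nonadaptive Monte Carlo algorithms with instance optimal guarantees [6, 15]. It is matched or nearly matched by Fourier sampling algorithms [9, 13, 4]. Adaptivity changes the picture when arbitrary linear measurements are allowed, since $O(k\log\log(N/k))$ measurements then suffice [10].

For adaptive *Fourier* sampling, the closest earlier result is the bound $\Omega(k\log(N/k)/\log\log N)$ of Hassanieh, Indyk, Katabi, and Price [8]; see also [5]. It concerns grid samples and the $\ell_2/\ell_2$ guarantee. Its hard instances contain white noise with about as much energy as the signal, and are far from compressible. It therefore says nothing about the weaker guarantee considered in [17].

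In Section 3 we prove lower bounds for that weaker guarantee. Suppose that $k$ lies between a constant and $N^{1/2-\gamma}$. Theorem 2 shows that adaptive algorithms need $\Omega(k\log N/\log\log N)$ evaluations at constant failure probability. At inverse polynomial failure probability they need $\Omega(k\log N)$, which is sharp. These bounds pass to the $\ell_2/\ell_1$ and $\ell_2/\ell_2$ guarantees, since each implies error $O(k^{1/2-\rho})$ on compressible functions.

One might expect the factor $\log\log N$ to be an artifact of the proof. In Section 4 we show that it is real for random frequencies, constant failure probability, and $k\le(\log N)^{1-\gamma}$, with $N$ a power of two. The algorithm first learns a few low-order bits of many frequencies, including frequencies which it will never output. It then finds a shift under which the unwanted terms all have nearly the same phase. A filter of length $k+1$ removes them together, and every later sample becomes more informative. For geometric decay the same algorithm saves a power of $\log N$.

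Adaptivity was already known to help with block sparse spectra [3]. To our knowledge, no asymptotic saving was known for spectra without such structure. The idea of steering many interfering terms into one dimension comes from interference alignment in wireless communication [2, 14]. Filters which cancel known frequencies also appear in [11], where the filter length can grow with the number of frequencies cancelled.

Section 2 fixes the model and collects standard tools. Section 3 contains the lower bounds, and Section 4 the adaptive algorithm. Section 5 states what remains open.

## 2 Preliminaries

We identify the circle with $\mathbb R/\mathbb Z$. We write $e(x)=e^{2\pi ix}$, and $\|x\|$ for the distance from a real number $x$ to $\mathbb Z$. A function has *bandwidth $N$* if
$$f(x)=\sum_{\omega\in I_N}\hat f_\omega\,e(\omega x),\qquad I_N=(-N/2,N/2]\cap\mathbb Z.$$
Similarly, a function on $\mathbb Z_M$ is written $G(j)=\sum_u\hat G_u\,e(uj/M)$. A best $k$-term approximation to $\hat f$ is denoted by $\mathbf R_{\mathrm{opt}(k)}$.

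An *envelope* is a nonincreasing positive sequence $(b_l)$ with $B=\sum_lb_l<\infty$. A function *obeys* the envelope if its $l$-th largest Fourier coefficient has magnitude at most $b_l$ for every $l$. Let $\mathcal K_\rho$ be the class of functions of bandwidth $N$ which obey $b_l=l^{-\rho}$. Our target error on $\mathcal K_\rho$ is $k^{1/2-\rho}$. A constant factor in this error only changes $k$ by a constant factor.

An algorithm is a measurable randomized procedure which evaluates $f$ exactly at no more than $m$ points and outputs a vector $\mathbf R$. Its error is $\|\hat f-\mathbf R\|_2$. It is *adaptive* if each point may depend on earlier values. It uses *grid samples* if all points lie in $N^{-1}\mathbb Z$. Our lower bounds restrict neither the runtime nor the sparsity of $\mathbf R$.

We consider two notions of success.

- In the *worst case*, the failure probability is at most $\lambda$ for each function in the class.
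- With *random frequencies*, the input is $f(x)=\sum_{l=1}^Na_l\,e(\omega_lx)$, where $\omega_1,\dots,\omega_N$ is a uniformly random ordering of $I_N$. For every choice of unknown coefficients with $|a_l|\le b_l$, the failure probability is at most $1/3$.

Call a random vector *exchangeable* if its law is invariant under permutations of its coordinates. An algorithm which succeeds with random frequencies also succeeds, with probability at least $2/3$, on every exchangeable coefficient vector obeying the envelope.

Throughout, $\rho>1$ and $\gamma>0$ are fixed. Constants $c,C,k_0$ may depend on them, and $N$ is sufficiently large. Table 1 summarizes the results.

**Table 1** Sampling complexities. The last four rows assume that $N$ is a power of two. The lower bound in the third row is for grid samples.

| Envelope and error | Model | Sampling | Complexity |
|---|---|---|---|
| $l^{-\rho}$, $k^{1/2-\rho}$, $k_0\le k\le N^{1/2-\gamma}$ | worst case, $\lambda=N^{-\Theta(1)}$ | adaptive | $\Theta(k\log N)$ |
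| same | worst case, $\lambda=1/3$ | adaptive | $\Omega(k\log N/\log\log N)$ |
| $l^{-\rho}$, $k^{1/2-\rho}$, $k_0\le k\le(\log N)^{1-\gamma}$ | random frequencies | adaptive | $\Theta(k\log N/\log\log N)$ |
| same | random frequencies | nonadaptive | $\Theta(k\log N)$ |
| $2^{-l}$, $1/32$ | random frequencies | adaptive | $O(\log^{4/5}N)$ |
| same | random frequencies | nonadaptive | $\Omega(\log N)$ |

Put $p=1/\rho<1$ and $\nu(f)=\sum_\omega|\hat f_\omega|^p$, for functions on either the circle or $\mathbb Z_M$. Since $t\mapsto t^p$ is subadditive,
$$\nu(f+g)\le\nu(f)+\nu(g),\qquad\nu(fg)\le\nu(f)\nu(g).$$
For the same reason, passing from $f$ to the function $j\mapsto f(y+\omega j/M)$ on $\mathbb Z_M$ does not increase $\nu$. If $\nu(f)\le1$, then $f$ obeys the envelope $l^{-\rho}$ and $\|f\|_\infty\le1$.

We will use a weak form of the Fourier RIP theorem [16]. The version with independent rows follows, for example, from Theorem 2.3 of [1].

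**Theorem 1 (Rudelson, Vershynin).** *Let $M$ be large, $1\le m\le M$, and $n\ge Cm\log^4M$. Let $\xi_1,\dots,\xi_n$ be independent and uniform in $\mathbb Z_M$. With probability at least $0.99$, every $m$-sparse $v\in\mathbb C^M$ satisfies*
$$\frac1n\sum_{i=1}^n\Big|\sum_jv_j\,e(\xi_ij/M)\Big|^2\ge\frac12\|v\|_2^2.\tag{1}$$

We also need a standard form of Fano's inequality.

**Lemma 1** *Let $\Omega$ be a uniformly random $s$-subset of a set of size $M\ge8s$. Let $X$ have magnitude $a>0$ on $\Omega$ and vanish elsewhere. If a function $\mathbf R$ of $Y$ satisfies $\|\mathbf R-X\|_2\le a\sqrt s/4$ with probability at least $1/2$, then*
$$I(\Omega;Y)\ge\frac s4\log\frac M{8s}-\log2.$$

*Proof:* Put $\Omega'=\{\omega:|\mathbf R_\omega|\ge a/2\}$. Each element of $\Omega\triangle\Omega'$ contributes at least $a^2/4$ to the squared error. Success therefore implies that $|\Omega'|\le2s$ and $|\Omega\cap\Omega'|\ge s/2$. If $\Omega$ and $Y$ were independent, this event would have probability at most $2^s(2s/M)^{s/2}$. Apply the data processing inequality for relative entropy to its indicator. □

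### 2.1 A Nonadaptive Benchmark

Define the effective sparsity of an envelope at level $t$ by
$$\kappa(t)=1+\sum_l\min\{1,b_l/t\}.$$
The next lemma uses the familiar device of halving the $\ell_\infty$ error repeatedly (compare [9, 13]).

**Lemma 2** *Let $f$ obey the envelope, let $q$ be a positive integer, and put $y_u=\sum_{\omega\equiv u\ (q)}\hat f_\omega$. Let $0<\tau\le B/2$, $0<\lambda<1$, and $T=\lceil\log_2(B/\tau)\rceil$. From*
$$O\Big(\log(2qT/\lambda)\sum_{i=1}^T\kappa(2^i\tau)\Big)$$
*nonadaptive samples in $q^{-1}\mathbb Z$ one can compute a vector $z$ such that, with probability at least $1-\lambda$, every $u\in\mathbb Z_q$ satisfies*
$$\big(z_u=0\text{ and }|y_u|\le3\tau\big)\quad\text{or}\quad\big(|z_u-y_u|\le\tau\text{ and }|y_u|\ge\tau\big).\tag{2}$$

*Proof:* The zero vector satisfies (2) at level $2^T\tau$. Suppose that $z$ satisfies it at level $t$. Then $|y_u-z_u|\le\min\{|y_u|,3t\}$. By subadditivity, $\sum_u\min\{1,|y_u|/t\}\le\kappa(t)$, and so
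$$\|y-z\|_1\le3t\kappa(t),\qquad\|y-z\|_2^2\le9t^2\kappa(t).\tag{3}$$

For a uniform $j\in\mathbb Z_q$, consider the variable
$$\Big(f(j/q)-\sum_vz_v\,e(vj/q)\Big)e(-uj/q).$$
Its mean is $y_u-z_u$. Its magnitude and second moment are bounded by the two quantities in (3). By Bernstein's inequality, $O(\kappa(t)\log(2qT/\lambda))$ fresh samples give estimates $w_u$ with $\max_u|w_u-y_u|\le t/2$, except with probability $\lambda/T$.

Keep the estimates with $|w_u|\ge t$ and set the others to zero. The result satisfies (2) at level $t/2$. Repeating this step $T$ times proves the lemma. □

For $b_l=l^{-\rho}$ we have $\kappa(t)\le1+\frac\rho{\rho-1}t^{-1/\rho}$. Take $k\le N$, $q=N$, and $\tau=ck^{-\rho}$. By (3),
$$O(k\log(N/\lambda))\ \text{nonadaptive grid samples suffice for error }k^{1/2-\rho}\text{ on }\mathcal K_\rho.\tag{4}$$

## 3 Lower Bounds

Fix an even smooth function $\psi\ge0$ on $\mathbb R$, supported in $[-1/4,1/4]$, with $\int\psi=1$ and $\psi\ge1$ on $[-1/8,1/8]$. Its Fourier transform decays faster than any power. Thus
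$$\sum_{n\in\mathbb Z}|\hat\psi(\theta+n/s)|^p\le Cs\quad(s\ge1,\ \theta\in\mathbb R),\qquad\hat\psi(\xi)\ge2^{-1/2}\quad(|\xi|\le1/2).\tag{5}$$

### 3.1 Preliminaries: Reduction to a Grid

Exact evaluations at clustered points reveal high derivatives of $f$, so a lower bound for grid samples does not automatically apply on the circle. We first show that, for suitable inputs, each evaluation can be simulated from one value on a coarser grid.

**Lemma 3** *Let $M\le2\sqrt N$, $k\le N$, and $m\le\sqrt N/\log^3N$. Suppose that an adaptive algorithm with $m$ evaluations has error at most $k^{1/2-\rho}$ on $\mathcal K_\rho$, with worst case failure probability $\lambda$. Then an adaptive algorithm reading $m$ values of any $G:\mathbb Z_M\to\mathbb C$ with $\nu(G)\le1$ approximates $\hat G$ to error $Ak^{1/2-\rho}$, with failure probability at most $\lambda+1/N$. Here $A$ depends only on $\rho$.*

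*Proof:* Extend $G$ periodically and set
$$F_G(x)=c_0\sum_{j\in\mathbb Z}G(j)\,\psi(Mx-j).$$
The $n$-th Fourier coefficient of $F_G$ is $c_0\hat G_{n\bmod M}\,\hat\psi(n/M)$. By (5), we may fix $c_0$ so that $\nu(F_G)\le1/2$.

Let $P_G$ be the truncation of $F_G$ to $|n|\le N/4$. Let $w$ have bandwidth $N$ and independent circular complex Gaussian coefficients of variance $\sigma^2$, where $\sigma=N^{-\rho-1}$. Except with probability $1/(2N)$, all these coefficients have magnitude at most $(2N)^{-\rho}$. In that event $f=P_G+w$ belongs to $\mathcal K_\rho$, and $\|\hat w\|_2\le k^{1/2-\rho}$.

Given a successful output $\mathbf R$ for $f$, the numbers $\mathbf R_n/(c_0\hat\psi(n/M))$, $n\in I_M$, approximate $\hat G$ to error $2\sqrt2\,c_0^{-1}k^{1/2-\rho}$. It remains to simulate the run on $f$ within total variation distance $1/(2N)$.

We may assume that the queried points $x_1,x_2,\dots$ are distinct. The vectors which represent evaluation at these points are then linearly independent. Let $u_1,u_2,\dots$ be their Gram–Schmidt orthonormalization. Given the past, the $t$-th answer is equivalent to $\langle\hat f,u_t\rangle$. This variable is conditionally Gaussian with mean $\langle\hat P_G,u_t\rangle$ and variance $\sigma^2$.

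At step $t$ the simulator reads $G(j_t)$, where $j_t/M$ is a nearest grid point to $x_t$. Let $G_t$ agree with $G$ at $j_1,\dots,j_t$ and vanish elsewhere. The simulator draws its Gaussian with mean $\langle\hat P_{G_t},u_t\rangle$. Writing $G'=G-G_t$, the total variation error of this step is at most
$$|\langle\hat P_{G'},u_t\rangle|/\sigma.$$

To bound this quantity, put $r=\lceil\log^2N\rceil$ and
$$V(y)=\Big(\frac{\sin4\pi My}{4M\sin\pi y}\Big)^{2r},\qquad h(x)=1-\prod_{i\le t}\big(1-V(x-x_i)\big).$$
The trigonometric polynomial $h$ has degree at most $4Mrm<N/4$, takes values in $[0,1]$, and equals $1$ at $x_1,\dots,x_t$. The support of $F_{G'}$ is at distance at least $1/(4M)$ from these points, so $h\le m4^{-r}$ on that support.

The product $hP_{G'}$ has bandwidth $N$ and agrees with $P_{G'}$ at $x_1,\dots,x_t$. The two therefore have the same inner product with $u_t$. Hence
$$|\langle\hat P_{G'},u_t\rangle|\le\|hP_{G'}\|_\infty\le\|F_{G'}-P_{G'}\|_\infty+m4^{-r}\|F_{G'}\|_\infty.$$
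Since $|G'|\le1$, the right side is at most
$$c_0\sum_{|n|>N/4}|\hat\psi(n/M)|+Cm4^{-r}.$$
This is smaller than any fixed power of $1/N$. Summing over the $m$ steps completes the proof. □

### 3.2 Constant Failure Probability

We follow the channel capacity argument of [8], but must replace its white noise by compressible noise. Theorem 1, read with time and frequency exchanged, provides it. Gaussian noise on only $m\log^{O(1)}M$ frequencies remains unpredictable throughout any $m$ queries.

**Lemma 4** *Fix $A>0$, let $M$ be large, and let $k_0\le k\le M^{1-\gamma}$. There is a random $G:\mathbb Z_M\to\mathbb C$ with exchangeable coefficients such that $\nu(G)\le1$ with probability at least $0.99$, and the following holds. Any adaptive algorithm which approximates $\hat G$ to error $Ak^{1/2-\rho}$ with probability at least $0.6$ reads at least $ck\log M/\log\log M$ values. Here $c$ and $k_0$ may depend on $A$.*

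*Proof:* Let $s=\lfloor\eta k\rfloor\ge1$ and $a=(2s)^{-\rho}$. Choose the constant $\eta\le1$ small enough that $Ak^{1/2-\rho}\le a\sqrt s/8$. Put
$$m_*=\lceil k\log M\rceil,\qquad n=\lceil Cm_*\log^4M\rceil,\qquad\beta=(200n)^{-\rho}.$$
Define $G=S+W$ by
$$S(j)=a\sum_{\omega\in\Omega}\varepsilon_\omega\,e(\omega j/M),\qquad W(j)=\beta\sum_{i=1}^ng_i\,e(\xi_ij/M).$$
Here $\Omega$ is a uniform $s$-subset of $\mathbb Z_M$, the $\varepsilon_\omega$ are random signs, the $\xi_i$ are uniform, and the $g_i$ are standard complex Gaussians. All are independent, so $\hat G$ is exchangeable. We have $\nu(S)=1/2$ and $\mathbb E\,\nu(W)\le1/200$, which proves the assertion about $\nu(G)$.

Suppose that the algorithm reads $m\le m_*$ values $Y_1,\dots,Y_m$, at distinct points. Since $\mathbb E\|\hat W\|_2^2=n\beta^2=o(sa^2)$, we have $\|\hat W\|_2\le a\sqrt s/8$ with probability at least $0.99$. By Theorem 1 we may therefore fix the algorithm's coins and the $\xi_i$ so that two things hold:

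- inequality (1) is valid for all $m_*$-sparse vectors;
- $\|\mathbf R-\hat S\|_2\le a\sqrt s/4$ with probability at least $1/2$.

Lemma 1 now gives $I(S;Y)\ge ck\log M$.

Given $S$ and $Y_{<t}$, the answer $Y_t$ is Gaussian. Its variance is the minimum of
$$\beta^2\sum_i\Big|\sum_jv_j\,e(\xi_ij/M)\Big|^2$$
over vectors $v$ supported on the first $t$ queries and equal to $1$ at the $t$-th. By (1), this variance is at least $n\beta^2/2$.

On the other hand, the usual bound for a maximum of subgaussian variables gives
$$\mathbb E|Y_t|^2\le\mathbb E\max_j|G(j)|^2\le C(sa^2+n\beta^2)\log M.$$
Gaussians maximize differential entropy for a given second moment. The chain rule thus yields
$$I(S;Y)\le m\log\frac{C(sa^2+n\beta^2)\log M}{n\beta^2}\le Cm\log\log M,$$
because $n/s=O(\log^5M)$. Comparing the two bounds proves the lemma. □

### 3.3 Small Failure Probability

Hiding a bump from the sample points is a classical way to prove Monte Carlo lower bounds (see, e.g., [12]). A compressible bump which is large enough to matter has width at least of order $1/k$, so $O(k)$ samples will find it. We multiply the bump by a rapidly oscillating factor which vanishes half of the time. This costs only a constant factor in compressibility.

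**Lemma 5** *Fix $A>0$, let $M$ be prime, and let $k_0\le k\le M/2$. Suppose that an adaptive algorithm reads $m$ values and approximates $\hat G$ to error $Ak^{1/2-\rho}$, with failure probability at most $\lambda\le1/2$, whenever $\nu(G)\le1$. Then*
$$e^{-Cm/k}\le4\lambda+C\sqrt{k/M}.$$
*Here $C$ and $k_0$ may depend on $A$.*

*Proof:* Let $s=\lfloor\eta k\rfloor\ge1$, with $\eta\le1$ to be chosen. Define
$$\psi_s(y)=\sum_{n\in\mathbb Z}\psi(s(y+n)),\qquad\varphi(y)=\psi_1(y-1/2).$$
Note that $\varphi(y)=0$ when $\|y\|\le1/4$. For independent uniform $j_0,\omega\in\mathbb Z_M$, put
$$G(j)=a\,s^{1-\rho}\,\psi_s\Big(\frac{j-j_0}M\Big)\,\varphi\Big(\frac{\omega j}M\Big).$$
The Fourier coefficients of $\psi_s$ are $s^{-1}\hat\psi(n/s)$, so (5) gives $\nu(s^{1-\rho}\psi_s)\le C$. We may therefore fix a constant $a>0$ such that $\nu(G)\le1$ always.

We first show that $G$ is large for most $\omega$. Fix $j_0$, and let $J$ be the set of points within $M/(8s)$ of it. Then $|J|\ge M/(8s)$. If $M\nmid l$, then
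$$\mathbb E_\omega\Big|\frac1{|J|}\sum_{j\in J}e(l\omega j/M)\Big|^2=\frac1{|J|}.$$
Expand the smooth function $\varphi^2$ in its Fourier series. The nonzero multiples of $M$ contribute $O(1/M)$. The average of $\varphi^2(\omega j/M)$ over $J$ thus has expected distance $O(\sqrt{s/M})$ from $\int\varphi^2\ge1$.

By Markov's inequality, this average is at least $1/2$ except with probability $C\sqrt{s/M}$. Outside that exceptional event, Parseval's identity gives
$$\|\hat G\|_2\ge a\,s^{1/2-\rho}/4>2Ak^{1/2-\rho},\tag{6}$$
provided that $\eta$ is small enough.

Now run the algorithm on the zero function. For at least half of its coin tosses, it outputs a vector of norm at most $Ak^{1/2-\rho}$. Fix such coins, and with them the queried points. The bump is nonzero at no more than $M/s$ points. Hence, for at least half of the values of $j_0$, it is nonzero at only $L\le2m/s$ of the queried points. Call these $j_1,\dots,j_L$.

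Partition $(\mathbb R/\mathbb Z)^L$ into $4^L$ boxes of side $1/4$. Some box contains $(\omega j_i/M)_{i\le L}$ for at least $4^{-L}M$ values of $\omega$. Subtracting one of these values from all of them, we obtain at least $4^{-L}M$ values with $\|\omega j_i/M\|\le1/4$ for every $i$.

For each such $\omega$, the function $G$ vanishes at all the queried points. The algorithm then repeats its run on the zero function, and it fails whenever (6) holds. Averaging over the coins, $j_0$, and $\omega$ gives
$$\lambda\ge\tfrac14\big(16^{-m/s}-C\sqrt{s/M}\big).\qquad\square$$

We can now state the main lower bound.

**Theorem 2** *Fix $\rho>1$ and $\gamma\in(0,1/2)$. Let $N$ be large, $k_0\le k\le N^{1/2-\gamma}$, and $0\le\lambda\le1/3$. Suppose that an adaptive algorithm makes $m$ evaluations at arbitrary points and, for every $f\in\mathcal K_\rho$, has error at most $k^{1/2-\rho}$ with probability at least $1-\lambda$. Then*
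$$m\ge ck\Big(\frac{\log N}{\log\log N}+\min\{\log(1/\lambda),\log N\}\Big).$$

*Proof:* We may assume that $m\le k\log N$. Choose a prime $M\in[\sqrt N,2\sqrt N]$ and apply Lemma 3. The resulting algorithm succeeds on the input of Lemma 4 with probability at least $0.99(2/3-1/N)>0.6$. Hence $m\ge ck\log N/\log\log N$.

Lemma 5 gives $e^{-Cm/k}\le4\lambda+CN^{-\gamma/2}$, and so
$$m\ge ck\big(\min\{\log(1/\lambda),\log N\}-C\big).$$
Averaging the two bounds proves the theorem. □

Together with (4), Theorem 2 shows that the sampling complexity is $\Theta(k\log N)$ when $\lambda=N^{-\Theta(1)}$. At the failure probabilities used in [17], adaptivity and off-grid sampling therefore save at most a constant factor in the worst case.

### 3.4 Nonadaptive Sampling

The next bound is the baseline for Section 4. Its proof adapts the geometric layering of Do Ba, Indyk, Price, and Woodruff [6] to the present classes.

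**Theorem 3** *Consider nonadaptive algorithms which make $m$ arbitrary complex linear measurements of $\hat f$ and succeed with random frequencies.*

1. *For $b_l=l^{-\rho}$, error $k^{1/2-\rho}$, and $k_0\le k\le N^{1-\gamma}$, one has $m\ge ck\log N$.*
2. *For $b_l=2^{-l}$ and error $1/32$, one has $m\ge c\log N$.*

*Proof:* Let $Z_0,Z_1,\dots$ be the indicator vectors of independent uniform $s$-subsets of $I_N$. Consider the exchangeable vector
$$X=a\sum_{j\ge0}10^{-j}Z_j.$$

In case 1, take $s=\lfloor\eta k\rfloor\ge1$ and $a=(1-10^{-p})^\rho s^{-\rho}$. Then $\sum_\omega|X_\omega|^p\le1$. In case 2, take $s=1$ and $a=1/4$. The $l$-th largest entry of $X$ is then at most $a\sum_{j\ge l-1}10^{-j}\le2^{-l}$.

In both cases the permitted error is at most $a\sqrt s/8$, if $\eta$ is small. Moreover, $\|X-aZ_0\|_2\le a\sqrt s/9$. Fix coins for which the algorithm succeeds with probability at least $2/3$, and let $\Phi$ be its measurement matrix. Lemma 1 gives
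$$I(Z_0;\Phi X)\ge cs\log N.$$

Let $g$ be a standard complex Gaussian vector in $\mathbb C^m$, and let $h(\varepsilon)$ be the differential entropy of $\Phi X+\varepsilon g$. This function is finite and nondecreasing for $\varepsilon>0$. We have $X=aZ_0+X'/10$, where $X'$ is a copy of $X$ independent of $Z_0$. Hence
$$I(Z_0;\Phi X+\varepsilon g)=h(\varepsilon)-h(10\varepsilon)+2m\log10\le2m\log10.$$
Mutual information is lower semicontinuous under weak convergence. Letting $\varepsilon\to0$ gives $I(Z_0;\Phi X)\le2m\log10$, and the theorem follows. □

## 4 Improved Sampling Results

In this section $N$ is a power of two and the frequencies are random.

### 4.1 Preliminaries: Prescribing Phases

We need a quantitative form of Kronecker's theorem. The proof is the classical one using Fejér kernels.

**Lemma 6** *Let $n\ge1$, $0<\delta\le1$, and $H=\lceil n/\delta^2\rceil$. Suppose that $q$ divides $N$ and $q\ge100H(2H+1)^n$. With probability at least $0.98$ the following holds. For every $\theta\in\mathbb R^n$ there is an $\alpha\in q^{-1}\mathbb Z$ such that*
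$$\|\omega_l\alpha-\theta_l\|\le\delta\qquad(1\le l\le n).$$

*Proof:* At a cost of $n^2/N\le0.01$ in probability, we may regard $\omega_1,\dots,\omega_n$ as independent. A fixed nonzero $h\in\mathbb Z^n$ with $\|h\|_\infty\le H$ then satisfies $\sum_lh_l\omega_l\equiv0\pmod q$ with probability at most $H/q$. By a union bound, with probability at least $0.98$ there is no such relation.

In that event, consider any trigonometric polynomial of degree at most $H$ in each of $n$ variables. Its average over the $q$ points $(\omega_l\alpha-\theta_l)_{l\le n}$ equals its integral over the torus.

The Fejér kernel $K(y)=H^{-1}(\sin\pi Hy/\sin\pi y)^2$ is nonnegative and has degree $H-1$. It satisfies $\int K=1$ and $\int K(y)\sin^2\pi y\,dy=1/(2H)$. Apply the preceding observation to
$$\prod_lK(y_l)\qquad\text{and}\qquad\Big(\prod_lK(y_l)\Big)\sum_l\sin^2\pi y_l.$$
It follows that one of the $q$ points has $\sum_l\sin^2\pi y_l\le n/(2H)$. Since $|\sin\pi y|\ge2\|y\|$, this point is as required. □

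### 4.2 Aligning the Unwanted Frequencies

Fix an envelope, an integer $k\ge1$, a level $0<\tau\le B/2$, and a number $Q\ge256$. Set
$$\kappa=\kappa(\tau),\qquad\Delta=\tau\sqrt\kappa,\qquad\ell=\log(2k\kappa B/\tau),\qquad n=\lfloor2\kappa\rfloor,\qquad\delta=\frac\tau{4\pi kB}.$$
Let $q$ be the least power of two satisfying the inequality in Lemma 6. Then $\log q=O(\kappa\ell)$. Finally, let
$$L=\big\lceil C\big(\log N/\log Q+\log(kQ)\big)\big\rceil.$$

---

**Algorithm 1** ALIGN AND SAMPLE

**Input:** grid access to $f$, the envelope, and $k,\tau,Q$

**Output:** a $k$-sparse vector $\mathbf R$, initially zero

1. Compute $z$ by Lemma 2, with modulus $q$, level $\tau$, and failure probability $0.01$. Let $U=\operatorname{supp}z$. Let $u_1,\dots,u_d$ index the $d=\min\{k,|U|\}$ largest entries of $z$.
2. Put $\theta_{u_i}=i/(k+1)$ for $i\le d$, and $\theta_u=0$ for the other $u\in U$. Find $\alpha\in q^{-1}\mathbb Z$ with $\|u\alpha-\theta_u\|\le\delta$ for all $u\in U$. Stop if there is none.
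3. Draw independent uniform grid points $x_1,\dots,x_L$. At each of them, use $k+1$ samples to compute
$$g_i(x)=\frac1{k+1}\sum_{r=0}^kf(x+r\alpha)\,e\Big(-\frac{ir}{k+1}\Big),\qquad1\le i\le d.$$
4. For each $i\le d$, search for an $\omega\in I_N$ with $\omega\equiv u_i\pmod q$ such that
$$|g_i(x_t)-z_{u_i}e(\omega x_t)|\le|z_{u_i}|/Q$$
for at least $7L/8$ values of $t$. If there is one, take the first and set $\mathbf R_\omega=z_{u_i}$.

---

Algorithm 1 samples in two rounds. The second round depends on the first only through the number $\alpha$.

**Theorem 4** *Suppose that $N$ is a power of two and that $\log N\ge C\kappa\ell$, so that $q$ divides $N$. Algorithm 1 uses*
$$O\Big(\kappa^2\ell^2+\frac{k\log N}{\log Q}+k\log(kQ)\Big)$$
*grid samples. For any coefficients $|a_l|\le b_l$ placed at random frequencies, with probability at least $0.95$ its output satisfies*
$$\|\hat f-\mathbf R\|_2\le\|\hat f-\mathbf R_{\mathrm{opt}(k)}\|_2+10Q^2\Delta.$$

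*Proof:* Line 1 has $O(\ell)$ stages, each using $O(\kappa\cdot\kappa\ell)$ samples. Line 3 uses $(k+1)L$ samples. This proves the sampling bound. We establish the error bound in four steps.

*Each residue class has one significant term.* For $u\in\mathbb Z_q$, let $\omega(u)$ be the frequency of a largest coefficient in the class $u$. Let $r_u$ be the sum of the magnitudes of the other coefficients in that class.

If the class has total mass $S_u$, the sum of $|a_l||a_{l'}|$ over its ordered pairs $l\ne l'$ equals
$$\sum_l|a_l|(S_u-|a_l|)\ge S_ur_u\ge r_u^2.$$
Two given terms share a class with probability at most $1/q$. Hence $\mathbb E\sum_ur_u^2\le B^2/q\le\tau^2/400$. With probability at least $0.99$, we thus have $r_u\le\tau/2$ for every $u$.

Assume from now on that this event, property (2), and the conclusion of Lemma 6 all hold. Together they have probability at least $0.96$.

Let $\tilde z\in\mathbb C^{I_N}$ have entry $z_u$ at $\omega(u)$ for each $u\in U$, and vanish elsewhere. At these $|U|\le\kappa$ positions it differs from $\hat f$ by at most $3\tau/2$. Every other coefficient $a_l$ has magnitude at most $\min\{b_l,4\tau\}$. Consequently,
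$$\|\hat f-\tilde z\|_2\le\sqrt{9/4+16}\;\Delta\le5\Delta.\tag{7}$$

*The shift exists and separates the targets.* For $u\in U$ we have $|\hat f_{\omega(u)}|\ge\tau/2$. At most $n$ envelope values are this large, so $\omega(u)$ is one of $\omega_1,\dots,\omega_n$. Lemma 6 therefore shows that line 2 succeeds.

For $0\le r\le k$, define
$$f^*_r(x)=\sum_{u\in U}z_u\,e(r\theta_u)\,e(\omega(u)x).$$
By (2), $\|z\|_2\le2\|y\|_1\le2B$. Together with (7), this shows that the root mean square of $f(x+r\alpha)-f_r^*(x)$ over the grid is at most
$$5\Delta+2\pi k\delta\|z\|_2\le6\Delta.$$

If $f(x+r\alpha)$ is replaced by $f^*_r(x)$ in line 3, the result is exactly $z_{u_i}e(\omega(u_i)x)$. Let $\varepsilon_i$ be the root mean square of $g_i(x)-z_{u_i}e(\omega(u_i)x)$ over the grid. Parseval's identity in the variable $r$ gives
$$\sum_{i\le d}\varepsilon_i^2\le36\Delta^2.\tag{8}$$

*Targets with little noise are located.* Call $i$ *good* if $\varepsilon_i\le|z_{u_i}|/Q^2$. For a good $i$, the true frequency $\omega(u_i)$ violates the inequality of line 4 at any one $x_t$ with probability at most $Q^{-2}$. It is therefore rejected with probability at most
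$$2^LQ^{-L/4}\le Q^{-L/8}.$$

Suppose that it passes and that a second frequency also passes. Their difference $h\ne0$ in $\mathbb Z_N$ then satisfies $|e(hx_t)-1|\le2/Q$ for at least $3L/4$ values of $t$. For these values, $\|hx_t\|\le1/(2Q)$. There are two cases.

- At most $Q$ elements of $\mathbb Z_N$ have order at most $Q$. For such an $h$, each $t$ has probability at most $1/2$ of satisfying the inequality. Hoeffding's inequality bounds the probability of $3L/4$ occurrences by $e^{-L/8}$.
- If $h$ has order greater than $Q$, each $t$ has probability at most $2/Q$. The corresponding bound is $2^L(2/Q)^{3L/4}\le Q^{-L/4}$.

All good indices are thus decoded correctly, except with probability
$$k\big(Q^{-L/8}+Qe^{-L/8}+NQ^{-L/4}\big)\le0.01.$$

*The remaining targets carry little energy.* Let $\mathbf R^*$ be the restriction of $\tilde z$ to $\omega(u_1),\dots,\omega(u_d)$. This is a best $k$-term approximation to $\tilde z$. By (7),
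$$\|\hat f-\mathbf R^*\|_2\le\|\hat f-\mathbf R_{\mathrm{opt}(k)}\|_2+10\Delta.$$
The residue classes are disjoint, so (8) gives
$$\|\mathbf R-\mathbf R^*\|_2^2\le2\sum_{i\text{ not good}}|z_{u_i}|^2\le72Q^4\Delta^2.$$
Since $10+\sqrt{72}\,Q^2\le10Q^2$, the theorem follows. □

### 4.3 Separating Adaptive from Nonadaptive Sampling

**Corollary 1** *Fix $\rho>1$ and $\gamma\in(0,1)$. Let $N$ be a large power of two, and let $k_0\le k\le(\log N)^{1-\gamma}$. Consider the envelope $l^{-\rho}$, random frequencies, and error $k^{1/2-\rho}$. The optimal number of grid samples is*
$$\Theta\Big(\frac{k\log N}{\log\log N}\Big)\ \text{for adaptive algorithms},\qquad\Theta(k\log N)\ \text{for nonadaptive algorithms}.$$

*Proof:* The nonadaptive bounds are (4) and Theorem 3. The adaptive lower bound is Lemma 4 with $M=N$, since the input constructed there is exchangeable.

For the adaptive upper bound, apply Theorem 4 with
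$$\Lambda=(\log N)^{\gamma/3},\qquad\tau=(k\Lambda)^{-\rho},\qquad Q=\Lambda^{(2\rho-1)/8}.$$
Then $\kappa=O(k\Lambda)$ and $\ell=O(\log\log N)$, so $\kappa\ell=o(\log N)$. The error is at most
$$\Big((2\rho-1)^{-1/2}+O\big(\Lambda^{-(2\rho-1)/4}\big)\Big)k^{1/2-\rho}\le k^{1/2-\rho}.$$
The first round uses $O\big(k(\log N)^{1-\gamma/3}(\log\log N)^2\big)$ samples. The second uses $O(k\log N/\log\log N)$, because $\log Q=\Theta(\log\log N)$. □

Faster decay makes the alignment more effective.

**Corollary 2** *Let $N$ be a large power of two. Consider the envelope $2^{-l}$, random frequencies, and error $1/32$. Two rounds of grid sampling succeed with $O(\log^{4/5}N)$ samples in total. Every nonadaptive algorithm needs $\Omega(\log N)$ measurements, even if these are arbitrary linear functionals.*

*Proof:* The lower bound is Theorem 3. For the upper bound, put $J=\lceil\log^{1/5}N\rceil$ and apply Theorem 4 with $k=6$, $\tau=2^{-J}$, and $Q=2^{J/4}$. Then $\kappa=J+2$ and $\ell=O(J)$, so $\kappa\ell=o(\log N)$. The error is at most
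$$2^{-6}+10\cdot2^{-J/2}\sqrt{J+2}\le1/32,$$
and the number of samples is $O(J^4+(\log N)/J)$. □

Note that these results concern sampling complexity only. Lines 2 and 4 of Algorithm 1 use exhaustive search, and no sublinear runtime is claimed.

## 5 Conclusion

For $k_0\le k\le N^{1/2-\gamma}$, the $O(k\log^4N)$ sampling bound of [17] cannot be reduced below order $k\log N$ at inverse polynomial failure probability. This remains true with exact adaptive evaluations at arbitrary points, and that order is attained. At constant failure probability, at most a further factor of $\log\log N$ can be saved. For random frequencies, $k\le(\log N)^{1-\gamma}$, and $N$ a power of two, two rounds of sampling achieve this saving.

We have not determined the worst case adaptive complexity at constant failure probability. It lies between $k\log N/\log\log N$ and $k\log N$. Algorithm 1 does not settle the question, because additive relations among the frequencies can prevent their phases from being prescribed. We also do not know whether the saving for random frequencies persists once $k$ exceeds $\log N$, where a single shift no longer has enough freedom to align all the unwanted terms.
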